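\documentclass[11pt,fleqn]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\nex}{\mathcal N_{\mathrm{row}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bN}{\mathbf N}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator*{\argmax}{arg\,max}
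\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Zero-Sum Fictitious Play Can Converge to the Gini Point\\
of a Codimension-One Equilibrium Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moon recently proved that fictitious play in a zero-sum game, started
outside a player's equilibrium set, cannot converge to a point if that set
is fully mixed and has positive measure. We show that this theorem cannot be
extended by even one dimension, and we identify what takes its place.
Suppose that the equilibrium set is fully mixed and spans a hyperplane
$\ba^\top\bx=0$ of the simplex. If the empirical strategy converges under
lowest-index tie-breaking, then its limit maximizes the Gini mean difference
$\sum_{i,j}x_ix_j|a_i-a_j|$ over the equilibrium set. The same holds almost
surely under uniformly random tie-breaking. When the $a_i$ are distinct,
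this leaves a single candidate, and the candidate can be attained. We give
$3\times6$ games with a segment of fully mixed equilibrium strategies in
which lowest-index fictitious play converges to it from every prior, at rate
$O(t^{-1/2})$. For any number $n\ge3$ of actions, we obtain the same
convergence from an open set of priors with any prescribed fully mixed
equilibrium polytope of codimension one, provided that the $a_i$ are
distinct integers and the maximizer lies in the relative interior of a facet.
\end{abstract}

\section{Introduction}
In fictitious play (FP), proposed by \citet{brown}, two players repeat a
game, and each chooses an action that would have done best against the
other's past actions. \citet{robinson} proved that in a zero-sum game the
empirical strategies approach the set of Nash equilibria (NE).

Much of the later work on zero-sum FP concerns the speed of this approach,
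measured by the duality gap. Upper bounds for special classes of games were
given by \citet{alw}, and slow examples by \citet{dp}, \citet{wang} and
\citet{alw26}. The duality gap, however, vanishes on the whole NE set. When
this set is a continuum, the gap does not tell us whether the empirical
strategies settle, or where.

\citet{moon} answered this question for the largest NE sets. In a game
without strictly dominated actions, suppose that Player~1's NE set has
positive measure in the simplex and contains only fully mixed strategies.
Then Player~1's empirical strategy, started outside the set, does not
converge under any tie-breaking rule. Moon leaves open what happens in lower
dimension, and reports inconclusive simulations for a segment of equilibria.
In related experiments, \citet{leal} observed that FP drifts to the boundary
of the NE set in several matrix games, whereas regularized methods select
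the equilibrium of maximal entropy.

This paper treats fully mixed NE sets of codimension one, the first case
that Moon's theorem does not cover. Such a set lies in a hyperplane
$\ba^\top\bx=0$, and we prove three results about it.
First, under lowest-index tie-breaking, and almost surely under uniformly
random tie-breaking, FP can converge only to a maximizer of the Gini mean
difference $\sum_{i,j}x_ix_j|a_i-a_j|$ (Theorem~\ref{thm:gini}). If the
$a_i$ are distinct, the maximizer is unique, so Moon's conclusion survives
at every point but one. This \emph{Gini point} is determined by the NE set
alone.
Second, the exception is real. In a family of $3\times6$ games that satisfy
all of Moon's assumptions except positive measure, lowest-index FP converges
to the Gini point from every prior (Theorem~\ref{thm:global}).
Third, for every $n\ge3$, lowest-index FP converges from an open set of
priors in a game whose NE set is a prescribed fully mixed polytope of
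codimension one, provided that the $a_i$ are distinct integers and the Gini
point lies in the relative interior of a facet (Theorem~\ref{thm:local}).
Hence the positive-measure assumption is sharp for every $n\ge3$.

Two mechanisms lie behind these results. In codimension one, the cumulative
payoffs sweep back and forth along $\ba$ at constant speed. Player~1 thus
responds to a uniformly distributed payoff perturbation that FP itself
produces. Random payoff perturbations are known to act as regularizers
\citep{hs}, and here the regularizer is the Gini mean difference. This
regularizer pulls the empirical strategy against the boundary of the NE set,
where it bounces. We choose the payoffs so that the bounces are elastic up
to bounded errors, which keeps their height sublinear in time. The resulting
recurrence is a perturbation of the impact scheme of \citet{ps}, and the
unperturbed map belongs to the family studied by \citet{lr}.

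Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:example} presents
the $3\times6$ games, and Section~\ref{sec:main} states the theorems. They
are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.
Section~\ref{sec:discussion} examines the assumptions.

\textbf{Notation.}
Vectors are bold, $\be_i$ is a standard basis vector, and $\one$ is the
all-one vector. The probability simplex in $\RR^n$ is $S_n$, and a point of
$S_n$ is \emph{fully mixed} if all its coordinates are positive. We write
$|\bX|=\one^\top\bX$ for a nonnegative vector $\bX$, and
$r^\pm=\max(\pm r,0)$ for a real number $r$. The letters $C$ and $\kappa$
denote positive constants whose values may change between occurrences.

\section{Preliminaries}\label{sec:prelim}
\subsection{Zero-Sum Game}
Player~1 chooses a row of $A\in\RR^{n\times m}$ and maximizes, while
Player~2 chooses a column and minimizes. The value is
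$\max_{\bx\in S_n}\min_j[A^\top\bx]_j$, and the polytope of maximizers is
Player~1's NE set $\nex$. Adding a constant to all entries changes no best
response, so we take the value to be $0$.

\subsection{Fictitious Play}
A \emph{prior} is a pair $(\bX(0),\bY(0))\in\RR_+^n\times\RR_+^m$. The zero
pair represents play without prior information. FP is the process
\[
 \bX(t+1)=\bX(t)+\be_{p_t},\qquad \bY(t+1)=\bY(t)+\be_{q_t},
\]
where $p_t\in\argmax_iu_i(t)$ with $\bu(t)=A\bY(t)$, and
$q_t\in\argmin_j[A^\top\bX(t)]_j$. Player~1's empirical strategy is
$\hat\bx(t)=\bX(t)/|\bX(t)|$. This is the model of \citet{moon}, written in
cumulative form. The \emph{lowest-index rule} selects the first best
response, and \emph{lowest-index FP} means that both players use it.

If $A$ has distinct rows and distinct columns, the priors from which a tie
can ever occur lie in countably many hyperplanes. For Lebesgue-almost every
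prior, all tie-breaking rules then give the same trajectory.

We use the theorem of \citet{robinson} in the following form: for every
prior and every tie-breaking rule, the distance from each player's empirical
strategy to that player's NE set tends to zero. Consequently, the cumulative
duality gap
\[
 E(t)=\max_iu_i(t)-\min_j[A^\top\bX(t)]_j
\]
is $o(t)$. It is also nondecreasing \citep[see, e.g.,][]{alw}, because
\begin{equation}\label{eq:gain}
\begin{split}
 E(t+1)-E(t)={}&\Bigl(\max_iu_i(t+1)-u_{p_t}(t+1)\Bigr)\\
 &+\Bigl([A^\top\bX(t+1)]_{q_t}-\min_j[A^\top\bX(t+1)]_j\Bigr).
\end{split}
\end{equation}

\section{A Game with a Segment of Equilibria}\label{sec:example}
For $0<\epsilon<1/2$, let
\[
 \ba=(-1,0,1)^\top,\qquad \bc=\tfrac19(-1,2,-1)^\top,\qquad
 \bd=\tfrac13(1-\epsilon,-\epsilon,1-\epsilon)^\top,
\]
and consider the game with columns
$\ba,\,-\ba,\,\ba+\bc,\,-\ba+\bc,\,\ba+\bd,\,-\ba+\bd$, in this order:
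\begin{equation}\label{eq:game}
 \tilde A_\epsilon=\frac19
 \begin{pmatrix}
 -9&9&-10&8&-6-3\epsilon&12-3\epsilon\\
 0&0&2&2&-3\epsilon&-3\epsilon\\
 9&-9&8&-10&12-3\epsilon&-6-3\epsilon
 \end{pmatrix}.
\end{equation}
A strategy $\bx$ guarantees
$-|x_1-x_3|+\frac13\min(0,\,x_2-\frac13,\,1-\epsilon-x_2)$. Hence the value
is $0$, and
\[
 \nex=\{\bx\in S_3: x_1=x_3,\ \tfrac13\le x_2\le1-\epsilon\}
\]
is a fully mixed segment. Every action is a best response at some
equilibrium, so none is strictly dominated.

Write $\bu=(-s,h,s)^\top$ up to a multiple of $\one$, and put
$w=\ba^\top\bX$, $z=\bc^\top\bX$ and $z'=\bd^\top\bX$. One step of
lowest-index FP then has the following description.
\begin{itemize}
\item Player~1 picks the first largest entry of $(-s,h,s)$, and $w$ changes
by $-1$, $0$ or $1$ accordingly.
\item The variable $s$ increases by $1$ if $w\le0$, and decreases by $1$
otherwise.
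\item If $z<0$, that is, $\hat x_2<1/3$, then $h$ increases by $1/3$ (a
\emph{floor push}). If $z'<0$, that is, $\hat x_2>1-\epsilon$, then $h$
decreases by $1/3$ (a \emph{ceiling push}). Otherwise $h$ is unchanged.
\end{itemize}

Informally, $(s,w)$ spirals outward as in matching pennies, and Action~2 is
played while $s$ crosses $[-h,h]$. For fixed $h$ this takes a shrinking share
of the time, so $\hat x_2$ eventually falls to $1/3$. Floor pushes then widen
the interval, and $\hat x_2$ rises again. Convergence depends on whether
these bounces die out relative to $t$. The factor $1/9$ in $\bc$ is chosen
so that they do.

\section{Fictitious Play Can Converge to the Gini Point}\label{sec:main}
We keep Moon's assumption of full mixing and lower the dimension by one.

\begin{assumption}\label{as:dim}
We have $n\ge3$, and $\nex$ has dimension $n-2$.
\end{assumption}

\begin{assumption}\label{as:mixed}
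Every point of $\nex$ is fully mixed.
\end{assumption}

A polytope $P\subset S_n$ of dimension $n-2$ lies in a hyperplane
$\ba^\top\bx=0$, where $\ba\ne\mathbf0$ is unique up to scaling. Define
\[
 G(\bx)=\sum_{i,j=1}^nx_ix_j\,|a_i-a_j|.
\]
The maximizers of $G$ on $P$ do not depend on the scaling of $\ba$. Suppose
that $a_1<\dots<a_n$, and put $\Delta_i=a_{i+1}-a_i$ and
$F_i(\bx)=x_1+\dots+x_i$. On $S_n$ we then have
\begin{equation}\label{eq:G}
 G(\bx)=2\sum_{i=1}^{n-1}\Delta_iF_i(\bx)\bigl(1-F_i(\bx)\bigr).
\end{equation}
Thus $G$ is strictly concave on $S_n$ whenever the $a_i$ are distinct. In
that case we call its unique maximizer on $P$ the \emph{Gini point} of $P$.

\begin{theorem}\label{thm:gini}
Suppose that a zero-sum game satisfies Assumptions~\ref{as:dim}
and~\ref{as:mixed}. Let the prior and Player~2's tie-breaking rule be
arbitrary, and let Player~1 use the lowest-index rule. If $\hat\bx(t)$
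converges, then its limit maximizes $G$ over $\nex$. The same implication
holds almost surely if Player~1 breaks ties uniformly at random,
independently of the past.
\end{theorem}

The next two theorems show that the maximizer cannot be excluded as well.

\begin{theorem}\label{thm:global}
There is $\epsilon_0>0$ with the following property. For
$0<\epsilon\le\epsilon_0$ and every prior, including the zero prior,
lowest-index FP in the game~\eqref{eq:game} satisfies
\[
 \bigl\|\hat\bx(t)-(\tfrac13,\tfrac13,\tfrac13)^\top\bigr\|=O(t^{-1/2}).
\]
Hence, for almost every prior, this holds under every tie-breaking rule.
\end{theorem}

In this game $G=1-x_2^2$ on $\nex$, so the limit is the Gini point.

\begin{theorem}\label{thm:local}
Let $n\ge3$, let $\ba\in\ZZ^n$ have distinct entries, and let
$P\subset\{\bx\in S_n:\ba^\top\bx=0\}$ be a fully mixed polytope of
dimension $n-2$. Suppose that its Gini point $\bx^*$ lies in the relative
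interior of a facet of $P$. Then there are a zero-sum game with $\nex=P$ and
no strictly dominated actions, and a nonempty open set of priors with
$\hat\bx(0)\notin P$, from which lowest-index FP satisfies
$\|\hat\bx(t)-\bx^*\|=O(t^{-1/2})$. For almost every prior in this set, the
same holds under every tie-breaking rule.
\end{theorem}

The constants in both rates may depend on the game and the prior. For $n=3$,
the facets of $P$ are its endpoints. For every $n\ge3$, each fully mixed
point $\bx^*$ of the hyperplane is the Gini point of a polytope as in
Theorem~\ref{thm:local}. Indeed, take a small cube in the hyperplane centered
at $\bx^*$, and keep the half on which
$\nabla G(\bx^*)^\top(\bx-\bx^*)\le0$. This linear function is nonconstant
there, as we check after~\eqref{eq:grad}.

\section{Proof of Theorem~\ref{thm:gini}}\label{sec:proof1}
Assumptions~\ref{as:dim} and~\ref{as:mixed} are in force throughout this
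section. They imply that $\ba$ has entries of both signs.

\subsection{Structural Properties}
Fix $\bx^\circ$ in the relative interior of $\nex$. Every column
$A\be_j$ has nonnegative payoff on $\nex$. If its payoff vanishes at
$\bx^\circ$, then it vanishes on all of $\nex$, so $A\be_j=\beta_j\ba$ for
some $\beta_j\in\RR$. We call these columns \emph{level}. Adapting Moon's
terminology, we call the other columns \emph{deviations}. Both signs of
$\beta_j$ occur, since otherwise $\nex$ would contain half of a neighborhood
of $\bx^\circ$ in $S_n$. Put
\[
 s=\sum_{j\text{ level}}\beta_jY_j,\quad
 \bb=\sum_{j\text{ deviation}}Y_jA\be_j,\quad
 D=\sum_{j\text{ deviation}}Y_j,\quad w=\ba^\top\bX,
\]
so that $\bu=s\ba+\bb$. Let
$K(w)=\max_{j\text{ level}}(-\beta_jw)\ge\kappa|w|$. Then
\begin{equation}\label{eq:energy}
 \max_iu_i+K(w)\le E,
 \quad\text{with equality when a level column is played.}
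\end{equation}
Moreover, $\max_iu_i\ge\bu^\top\bx^\circ=\bb^\top\bx^\circ\ge\kappa D$.
Since $\ba$ has entries of both signs, it follows that
\begin{equation}\label{eq:bounds}
 D+\|\bb\|+|s|+|w|\le CE.
\end{equation}

Tie-breaking enters the proof only through the following lemma.

\begin{lemma}\label{lem:unbounded}
If Player~1 uses the lowest-index rule, then $E(t)\to\infty$. If Player~1
breaks ties uniformly at random, then $E(t)\to\infty$ almost surely.
\end{lemma}

We also need the covariance formula for the Gini mean difference
\citep[see][]{ly}. Both lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cov}
Let $\xi$ be uniform on $[0,1]$, and let $p$ be a random action with law
$\bx$ on the same probability space. Then
$\EE[(\xi-\frac12)a_p]\le G(\bx)/4$, with equality if $a_p$ is a
nondecreasing function of $\xi$.
\end{lemma}

\subsection{Identification of the Limit}
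By Lemma~\ref{lem:unbounded}, the next proposition implies
Theorem~\ref{thm:gini}. Its first step uses the comparison between geometric
and linear growth that underlies Moon's counting argument.

\begin{proposition}\label{prop:limit}
Under any tie-breaking rule, if $E(t)\to\infty$ and $\hat\bx(t)\to\bx^*$,
then $\bx^*$ maximizes $G$ over $\nex$.
\end{proposition}

\begin{proof}
Robinson's theorem gives $\bx^*\in\nex$.

\smallskip\noindent\textbf{Step 1 (quiet windows).}
The function $Q=E+D$ is nondecreasing, unbounded and $o(t)$. For each
$\delta>0$ there are arbitrarily large $T$ with
$Q(\lceil(1+\delta)T\rceil)\le(1+\delta)^2Q(T)$, since otherwise iteration
would make $Q$ grow faster than linearly. For fixed $\delta$, Player~1's
action frequencies on $[T,\lceil(1+\delta)T\rceil)$ tend to $\bx^*$ as
$T\to\infty$. Let $\delta\to0$, and for each $\delta$ take such a $T$
sufficiently large. We obtain a sequence of windows $W$, with $R=E(T)$,
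along which
\begin{itemize}
\item $R\to\infty$ and $|W|/R\to\infty$;
\item $E$ and $D$ vary by $o(R)$ on $W$;
\item Player~1's frequencies on $W$ tend to $\bx^*$.
\end{itemize}
By~\eqref{eq:bounds}, we may pass to a subsequence on which
$\bb(T)/R\to\bar\bb$. A column with positive payoff at $\bx^*$ is played
only finitely often. Therefore
\begin{equation}\label{eq:normal}
 \bar\bb^\top\bx^*=0,\qquad \bar\bb^\top\bx\ge0\quad\text{for all }\bx\in\nex.
\end{equation}
Put $\bar s_t=s(t)/R$, $\bar w_t=w(t)/R$ and
$\varphi(r)=\max_i(ra_i+\bar b_i)$. Each step moves $\bar s_t$ and
$\bar w_t$ by $O(1/R)$, and each time in $W$ is within $o(R)$ of a level
play in $W$. Hence, by~\eqref{eq:energy}, uniformly on $W$,
\begin{equation}\label{eq:shell}
 \bar s_ta_{p_t}+\bar b_{p_t}=\varphi(\bar s_t)+o(1),\qquad
 \varphi(\bar s_t)+K(\bar w_t)=1+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 2 (the sweeps are long).}
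At a level play, $sw$ changes by $sa_{p_t}-K(w)+O(1)$. At a deviation it
changes by $O(R)$. Sum over $W$, divide by $R|W|$, and use $|sw|=O(R^2)$.
This shows that the averages of $\bar s_ta_{p_t}$ and $K(\bar w_t)$ over $W$
differ by $o(1)$. The average of $\bar b_{p_t}$ tends to
$\bar\bb^\top\bx^*=0$. By~\eqref{eq:shell}, the average of
$\varphi(\bar s_t)$ tends to $1/2$, and so $\min\varphi\le1/2$. The function
$\varphi$ is convex and tends to infinity in both directions. Thus
$\{\varphi\le1\}$ is an interval $[r_0,r_1]$ with $r_0<r_1$, and
$\varphi<1$ in its interior.

\smallskip\noindent\textbf{Step 3 (the sweeps are uniform).}
Fix a small $\rho>0$ and let $J=[r_0+\rho,r_1-\rho]$. While
$\bar s_t\in J$, \eqref{eq:shell} keeps $\bar w_t$ away from zero, so $w$
keeps the sign it had just before entry. All level plays during this stay
therefore move $s$ by the same amount, in the direction of entry. Except for
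the first and last stays, which take $O(R)$ steps, each stay crosses $J$ and
lasts at least $\kappa R$ steps. Its level plays fill $J$ with an arithmetic
progression of mesh $O(1/R)$.

Outside $J$ we have $\varphi\ge1-C\rho>3/4$, and hence
$|\bar w_t|=O(\rho)$. To the right of $J$, an action with $a_i\le0$ has
$\bar s_ta_i+\bar b_i\le\min\varphi\le1/2$, so it is not played. Thus $w$
increases by at least $\kappa$ in each step there, and each stay lasts
$O(\rho R)$ steps. The same bound holds to the left of $J$. The fraction of
$W$ spent outside $J$ or on deviations is therefore $O(\rho)+o(1)$. Letting
$\rho\to0$, we conclude that the empirical law of $\bar s_t$ on $W$ tends to
the uniform law on $[r_0,r_1]$.

\smallskip\noindent\textbf{Step 4 (comparison with another equilibrium).}
Along a further subsequence, the empirical law of $(\bar s_t,p_t)$ converges
to the law of a pair $(\bar s,p)$. Here $\bar s=r_0+(r_1-r_0)\xi$ with $\xi$
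uniform on $[0,1]$, the action $p$ has law $\bx^*$, and
$\bar sa_p+\bar b_p=\varphi(\bar s)$ almost surely. Given $\bx\in\nex$, let
$p'$ be a function of $\xi$ with law $\bx$ such that $a_{p'}$ is
nondecreasing in $\xi$. Since $\EE a_p=\EE a_{p'}=0$,
Lemma~\ref{lem:cov} and~\eqref{eq:normal} give
\[
 \frac{r_1-r_0}{4}G(\bx^*)\ge\EE[\bar sa_p+\bar b_p]
 \ge\EE[\bar sa_{p'}+\bar b_{p'}]\ge\frac{r_1-r_0}{4}G(\bx).
\]
Hence $G(\bx^*)\ge G(\bx)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:global} and~\ref{thm:local}}
\label{sec:proof2}
We first analyze a pattern of play common to both constructions. We then
show that FP follows this pattern.

\subsection{Elastic Bounces}\label{subsec:bounce}
Let $\ba\in\ZZ^n$ satisfy $a_1<\dots<a_n$ and $a_1<0<a_n$. Let
$\bc\in\RR^n$ satisfy $c_1<0<c_2$, and suppose that the numbers
\[
 \sigma_i=\frac{c_i-c_{i+1}}{a_{i+1}-a_i},\qquad 1\le i<n,
\]
increase strictly. Put $\sigma=-\sigma_1>0$, $w=\ba^\top\bX$ and
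$z=\bc^\top\bX$. Consider the following process. Player~1 picks a largest
entry of $s\ba+y\bc+\bb$, where $\bb$ is fixed, and breaks ties by a fixed
order. In each step, $s$ increases by $1$ if $w\le0$ and decreases by $1$
otherwise. In some steps, called \emph{pushes}, $y$ increases by $1$.

Constants in this subsection depend only on $\ba$, $\bc$ and a bound on
$\|\bb\|$, unless stated otherwise. We assume that $y$ exceeds a large
constant. Actions $1,\dots,n$ are then played on consecutive intervals of
$s$, separated by thresholds $\sigma_iy+O(1)$. A \emph{block} is a maximal
run of one action of Player~1. A \emph{sweep} is the stretch between two
consecutive reversals of $s$. The motion is \emph{full} if $w$ passes from
$w\le0$ to $w>0$ only through plays of Action~$n$, and back only through
plays of Action~1.

Let $H=\max_i(sa_i+yc_i+b_i)+|w|$. As in~\eqref{eq:gain},
\begin{equation}\label{eq:H}
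 H(t+1)-H(t)=c_{p_t}\,1_{\{\text{push at }t\}}+\gamma_t,
 \qquad 0\le\gamma_t\le C,
\end{equation}
and $\gamma_t=0$ unless Player~1 changes action or $s$ reverses at time
$t+1$. Define the linear map
\[
 \bN(H,y)=\Bigl(\sigma_1y-\frac{H-c_1y}{a_1},\ (\sigma_2-\sigma_1)y,\ \dots,\
 (\sigma_{n-1}-\sigma_{n-2})y,\ \frac{H-c_ny}{a_n}-\sigma_{n-1}y\Bigr)^{\!\top}.
\]

\begin{lemma}\label{lem:free}
On a full stretch without pushes, the action counts of each sweep are
$\bN(H,y)+O(1)$. Moreover, there is $g\in[1,C]$, depending on the stretch,
such that $H$ increases by $gj+O(1)$ over any $j$ consecutive sweeps.
\end{lemma}

\begin{proof}
At a reversal, $|w|=O(1)$. A sweep therefore runs between $(H-c_1y)/a_1$ and
$(H-c_ny)/a_n$, up to $O(1)$. This gives the counts.

A block of Action~$n$ entered with $w\le0$ has
$2\lfloor-w/a_n\rfloor+3$ steps. It maps $w$ to $-w+r$, where
$r\in(a_n,3a_n]$ depends only on $w$ modulo $a_n$. Similarly, a block of
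Action~1 maps $w$ to $-w-r'$, where $r'\in[|a_1|,3|a_1|)$ depends only on
$w$ modulo $|a_1|$. The intermediate actions add the same amount to $w$ in
both directions, since the same values of $s$ are visited and the
tie-breaking order is fixed. Hence $|w|$, and with it $H$, increases by
$r+r'$ between successive entries into Action~$n$. This increment is
determined by the residue of $w$ modulo $|a_1|a_n$ at the first of the two
entries. Since $w$ changes by integers, at most $|a_1|a_n$ residues occur.
The increments are thus eventually periodic, with bounded period and
preperiod, and the claim follows.
\end{proof}

A \emph{corner} is a time at which a block of Action~1 has just ended and a
block of Action~2 begins. There are $\nu=2$ sweeps per corner. In the
game~\eqref{eq:game}, Actions~1 and~3 are mirror images of each other. There
we also count passages from Action~3 to Action~2 as corners, and $\nu=1$.
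A stretch of play is \emph{regular} if it is full and satisfies the
following two conditions.
\begin{itemize}
\item We have $z\ge0$ at the start of the block before each corner, and at
the end of the block after it.
\item The pushes are exactly the steps with $z<0$ inside these pairs of
blocks.
\end{itemize}
On a regular stretch, let $z_k$ be the value of $z$ at corner
$k=0,1,\dots$. Let $H_k$ and $y_k$ be the values of $H$ and $y$ at the
first time, from that corner on, at which $z\ge0$. We call this time the
\emph{end of bounce $k$}. Define
\[
 \zeta_k=z_k-\sigma z_k^-,\qquad
 V_k=\nu\,\bc^\top\bN(H_k,y_k)=\Lambda y_k-\Gamma H_k,
\]
where the last equality defines the constants $\Lambda$ and $\Gamma$. These
variables are the height and velocity of the bouncing motion. We choose the
payoffs to satisfy
\begin{equation}\label{eq:tuning}
 \Gamma>0,\qquad
 \Lambda\Bigl(\frac1{|c_1|}+\frac1{c_2}\Bigr)=2(1+\sigma).
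\end{equation}

\begin{lemma}\label{lem:recurrence}
If~\eqref{eq:tuning} holds, then every regular stretch satisfies:
\begin{enumerate}
\item[(i)] $\zeta_{k+1}=\zeta_k+V_k+O(1)$;
\item[(ii)] $V_k=V_{k-1}+2\zeta_k^-+O(1)$;
\item[(iii)] if $\zeta_j\ge0$ for $k<j\le l$, then there is $g\in[\kappa,C]$
with $V_j=V_k-g(j-k)+O(1)$ for $k\le j\le l$.
\end{enumerate}
In addition, $H_k=H_{k-1}+O(1)$.
\end{lemma}

\begin{proof}
The numbers of pushes just before and just after corner $k$ are
\[
 \tau_k=z_k^-/|c_1|+O(1),\qquad \tau'_k=z_k^-/c_2+O(1).
\]
The total change of $z$ over these pushes is $O(1)$. By~\eqref{eq:H},
$H_k=H_{k-1}+O(1)$. Hence $V_k-V_{k-1}=\Lambda(\tau_k+\tau_k')+O(1)$. Since
$\zeta_k^-=(1+\sigma)z_k^-$, condition~\eqref{eq:tuning} gives~(ii).

For~(i), first let $\nu=2$, and compare the play between corners $k$ and
$k+1$ with a cycle at the fixed value $y=y_k$. Corner $k$ occurs at
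$s=\sigma_1(y_k-\tau_k')+O(1)$, so the following block of Action~2 is
shorter by $\sigma\tau_k'+O(1)$. Pushes do not affect the motion of $(s,w)$
within a block of Action~1. Corner $k+1$ occurs at
$s=\sigma_1(y_k+\tau_{k+1})+O(1)$, so the preceding block is shorter by
$\sigma\tau_{k+1}+O(1)$. By Lemma~\ref{lem:free}, the action counts between
the two corners are
\begin{equation}\label{eq:counts}
 2\bN(H_k,y_k)-\sigma\tau_k'\be_2-\sigma\tau_{k+1}\be_1+O(1).
\end{equation}
Taking the inner product with $\bc$ gives
$z_{k+1}-z_k=V_k-\sigma z_k^-+\sigma z_{k+1}^-+O(1)$, which is~(i).

In the symmetric case $\nu=1$, the play between two corners consists of a
block of Action~2 of length $N_2-\sigma\tau_k'+O(1)$ and one block of
Action~1 or~3 of length $N_1+N_3-\sigma\tau_{k+1}+O(1)$. Since $c_1=c_3$,
the same identity follows.

Under the hypothesis of~(iii), there is no push between the end of bounce
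$k$ and corner $l$. The claim follows from Lemma~\ref{lem:free} and
$\Gamma>0$.
\end{proof}

Without the error terms, (i) and~(ii) read
$\zeta_{k+1}+\zeta_{k-1}=2\zeta_k^+$. This is the Paoli--Schatzman scheme
for an elastic wall, and it returns a falling particle with exactly its
incoming speed. The next lemma, proved in Appendix~\ref{app}, shows that the
errors accumulate slowly.

\begin{lemma}\label{lem:ball}
Every finite or infinite sequence $(\zeta_k,V_k)$ that satisfies (i)--(iii)
obeys
\[
 |V_k|+\zeta_k^-=O(\sqrt{k+1}),\qquad \zeta_k^+=O(k+1).
\]
The constants depend only on those in (i)--(iii) and on a bound for
$|\zeta_0|+|V_0|$.
\end{lemma}

\subsection{Convergence from Every Prior}
We now prove Theorem~\ref{thm:global}, using the coordinates of
Section~\ref{sec:example}. The main task is to show that play cannot keep
bouncing between the two ends of $\nex$. Until the end of the proof of
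Proposition~\ref{prop:ceiling}, all constants are independent of $\epsilon$
and of the prior.

Call Actions~1 and~3 \emph{outer}. Since $s$ moves faster than $h$, a block
of Action~3 can end only with a step in which $s$ decreases, and then $w>0$.
Action~2 leaves $w$ unchanged, so $s$ keeps decreasing until a block of
Action~1 begins. The mirror statement also holds, and all blocks are finite.
After an initial segment, which we discard, play thus splits into
\emph{laps}. Each lap is an outer block containing one reversal of $s$,
followed by a possibly empty block of Action~2. The outer actions alternate
from lap to lap.

Let $L=\max(|s|,h)+|w|$. Robinson's theorem and~\eqref{eq:bounds} show that
$L=o(t)$, and that there are $o(t)$ pushes up to time $t$. As
in~\eqref{eq:H},
\begin{equation}\label{eq:L}
 L(t+1)-L(t)=\bigl(h(t+1)-h(t)\bigr)1_{\{p_t=2\}}+\gamma_t,
\end{equation}
where $\gamma_t\ge0$ and the sum of $\gamma_t$ over a lap is $O(1)$. We
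record three facts about laps.
\begin{enumerate}
\item[(a)] The sum of $\gamma_t$ over two consecutive laps is at least $2$.
Indeed, $w$ stays in a coset $\theta+\ZZ$ with $\theta\in(0,1]$, and the two
reversals contribute $2\theta$ and $2(1-\theta)$.
\item[(b)] In a lap of length $\ell$ we have $L\le3\ell$. Indeed, both $s$
and $w$ reach or cross zero during the lap, and $h\le|s|$ at its start.
Conversely, any part of a lap has length $O(1+\max L)$, with the maximum
taken over that part, because $w$ or $s$ moves monotonically at unit speed
in each block.
\item[(c)] A lap without pushes and with $h\ge0$ has $2(L-h)+O(1)$ outer
plays and $2h+O(1)$ plays of Action~2.
\end{enumerate}
Define
\[
 B=L-h/3+z^-,\qquad B'=L-(1-\epsilon)h+(z')^-.
\]

\begin{lemma}\label{lem:laps}
A time interval $J\subset[0,T]$ on which $h$ is monotone meets $O(\sqrt T)$
laps. If $J$ contains no ceiling push, then $B$ varies by $O(\sqrt T)$ on
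$J$. If $J$ contains no floor push, then $B'$ varies by $O(\sqrt T)$ on $J$.
\end{lemma}

\begin{proof}
By~(b), only $O(\sqrt T)$ laps contain a time in $J$ with $h\ge\sqrt T$. The
times in $J$ with $h<\sqrt T$ form an interval. Since Action~2 requires
$h\ge0$, the first term in~\eqref{eq:L} lowers $L$ by at most $\sqrt T+1$ in
total on this interval. By~(a), $L\ge j-\sqrt T-C$ in its $j$-th lap.
By~(b), it therefore meets $O(\sqrt T)$ laps.

Consider a floor push during which $z$ does not change sign. By~\eqref{eq:L},
the increment of $B$ is $\gamma_t+\frac13-\frac19-\frac29$ if $p_t=2$, and
$\gamma_t-\frac19+\frac19$ otherwise. For a ceiling push during which $z'$
does not change sign, the increment of $B'$ is
$\gamma_t-\frac13+\frac{1-\epsilon}3+\frac\epsilon3$ if $p_t=2$, and
$\gamma_t+\frac{1-\epsilon}3-\frac{1-\epsilon}3$ otherwise. All four
increments equal $\gamma_t$, as do the increments in steps without a push or
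a sign change. Each of $z$ and $z'$ is monotone in every block, so it changes
sign at most twice per lap. Hence the relevant quantity varies by $O(1)$ per
lap.
\end{proof}

\begin{proposition}\label{prop:ceiling}
There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and every
prior, only finitely many ceiling pushes occur.
\end{proposition}

\begin{proof}
Let $\epsilon\le1/30$, and suppose that there are infinitely many. Action~2
is played infinitely often by Robinson's theorem, so $h$ does not tend to
$-\infty$. Hence there are also infinitely many floor pushes. Let
$T_1<T_2<\cdots$ be the ceiling pushes whose preceding push is a floor push.
Let $T_j'$ be the first floor push after $T_j$, and put $h_j=h(T_j)$. We take
$j$ large, depending on $\epsilon$ and the prior.

\smallskip\noindent\textbf{Step 1 (reaching the ceiling).}
Consider the maximal push-free stretch that ends at $T=T_j$. At the floor
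push before it, $X_1+X_3>\frac23|\bX|$, whereas $X_1+X_3<\epsilon|\bX|$ at
time $T$. So the stretch starts by time $2\epsilon T$ and contains at most
$2\epsilon T$ outer plays. By~(b), its incomplete laps take $o(T)$ steps.
Its complete laps thus contain at least $T/2$ plays of Action~2.

By~(a) and~(c), the $i$-th of these laps has at least $2i-C$ outer plays.
Hence there are $O(\sqrt{\epsilon T})$ of them, and~(c) gives
\begin{equation}\label{eq:hlow}
 h_j\ge\kappa\sqrt{T_j/\epsilon}.
\end{equation}
In one of these laps, the ratio of outer plays to plays of Action~2 is at
most $4\epsilon$. There $L-h_j\le4\epsilon h_j+C$, and so
$B'\le5\epsilon h_j+C$. No floor push occurs between this lap and $T_j'$.
Lemma~\ref{lem:laps} therefore gives
\[
 B'(T_j')\le5\epsilon h_j+C\sqrt{T_j'}.
\]

\smallskip\noindent\textbf{Step 2 (returning to the floor).}
We claim that $h\le L/2+C$ at time $T_j'$, for a suitable $C$. On the maximal
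push-free stretch that ends at $T_j'$, the value of $h$ is constant and $L$
is nondecreasing. If the claim failed, then by~(c) Action~2 would take at
least half of each complete lap of this stretch. At the ceiling push before
the stretch, $\hat x_2>1-\epsilon$. We would get
$\hat x_2(T_j')\ge1/2-o(1)$, which is impossible at a floor push.

Also $z^-\le1$ at $T_j'$, since the previous step was not a floor push. If
$h\ge0$ at this time, then $B\le L+1$ and $B'\ge L/2-C$. If $h<0$, then
$B\le B'+1$. In both cases,
\[
 B(T_j')\le2B'(T_j')+C.
\]

\smallskip\noindent\textbf{Step 3 (contraction).}
There is no ceiling push in $[T_j',T_{j+1})$, and $B\ge2h/3$ at all times.
Lemma~\ref{lem:laps} and the previous steps give
\[
 h_{j+1}\le15\epsilon h_j+C\sqrt{T_{j+1}}\le\tfrac12h_j+C\sqrt{T_{j+1}}.
\]
Thus $\limsup_jh_j/\sqrt{T_j}\le2C$. This contradicts~\eqref{eq:hlow} if
$\epsilon<(\kappa/2C)^2$.
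\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Consider the play after the last ceiling push. Floor pushes never cease.
Otherwise $h$ would be eventually constant while $L\to\infty$, and Action~2
would have frequency zero, contrary to Robinson's theorem. Hence
$h\to\infty$. We are in the setting of Section~\ref{subsec:bounce}, with
$y=3h$ and $\bb=\mathbf0$, and the motion is full.

Since there are only $o(t)$ pushes, $z\ge0$ at arbitrarily late times. The
variable $z$ decreases in outer blocks and increases in blocks of Action~2.
So there are arbitrarily late laps that begin with $z\ge0$. Take such a lap,
with a large initial value $h_0$ of $h$, and suppose that its outer block
contains $\tau$ pushes. At its corner, $z\ge-(\tau+1)/9$. The following block
of Action~2 has at least $2h_0+2\tau/3-C$ steps, and each adds $2/9$ to $z$.
Since $\frac29\cdot\frac23>\frac19$, the next lap also begins with $z\ge0$.
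By induction, play is regular from this lap on.

Here $\nu=1$, $\sigma=1/3$ and
$\bN(H,y)=(H-\frac29y,\,\frac23y,\,H-\frac29y)^\top$. Hence $\Gamma=2/9$ and
$\Lambda=16/81$, and~\eqref{eq:tuning} holds:
\[
 \tfrac{16}{81}\bigl(9+\tfrac92\bigr)=\tfrac83=2\bigl(1+\tfrac13\bigr).
\]
Lemmas~\ref{lem:recurrence} and~\ref{lem:ball} give $|z_k|=O(k+1)$. Also
$L\le\frac32B=O(k+1)$ in the $k$-th lap, since $B$ varies by $O(1)$ per lap.
By~(b), $|w|+|z|=O(k+1)$ throughout that lap. By Lemma~\ref{lem:laps},
$k=O(\sqrt t)$. Therefore
$|\ba^\top\hat\bx(t)|+|\bc^\top\hat\bx(t)|=O(t^{-1/2})$. The vectors $\ba$
and $\bc$ span the orthogonal complement of $\one$, so the theorem follows.
\end{proof}

\subsection{Prescribing the Equilibrium Polytope}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
The argument works for any fixed tie-breaking order of Player~1, so we may
relabel the rows to have $a_1<\dots<a_n$.

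\smallskip\noindent\textbf{Step 1 (the facet).}
Put $F_i=F_i(\bx^*)$ and $H_*=\sum_{i<n}\Delta_iF_i(1-F_i)$. The $F_i$
increase strictly, and $\ba^\top\bx^*=0$ gives
\[
 a_n=\sum_{i<n}\Delta_iF_i,\qquad |a_1|=\sum_{i<n}\Delta_i(1-F_i).
\]
For a parameter $\mu$, define $\bff$ by $f_i-f_{i+1}=(F_i-\mu)\Delta_i$ and
$\bff^\top\bx^*=0$. Summation by parts yields
\[
 f_1=H_*-\mu|a_1|,\qquad f_n=H_*-(1-\mu)a_n.
\]
If $\bx\in S_n$ and $\ba^\top\bx=0$, then
$\sum_{i<n}\Delta_i(F_i(\bx)-F_i)=0$. So~\eqref{eq:G} gives
\begin{equation}\label{eq:grad}
 \nabla G(\bx^*)^\top(\bx-\bx^*)
 =-4\sum_{i<n}\Delta_i(F_i-\mu)\bigl(F_i(\bx)-F_i\bigr)=-4\,\bff^\top\bx.
\end{equation}
Since $F_1\ne F_2$, the vectors $\one,\ba,\bff$ are linearly independent, and
this function is nonconstant on the hyperplane. So far we have used only that
$\bx^*$ is a fully mixed point of the hyperplane. By the optimality of
$\bx^*$, the inequality $\bff^\top\bx\ge0$ holds on $P$. It therefore defines
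the facet that contains $\bx^*$. Write the other facets as
$\bd_j^\top\bx\ge0$, and note that $\bd_j^\top\bx^*>0$.

\smallskip\noindent\textbf{Step 2 (the game).}
Let $\mu_0=H_*/|a_1|$. This is a weighted average of the $F_i$, so
$\mu_0>F_1$. At $\mu=\mu_0$ we have $f_1=0<f_2$. Hence $f_1<0<f_2$ for $\mu$
slightly larger than $\mu_0$. Jensen's inequality for the strictly concave
function $r(1-r)$, with weights $\Delta_i/(a_n-a_1)$, gives
\[
 \Gamma_*:=1-H_*\Bigl(\frac1{|a_1|}+\frac1{a_n}\Bigr)>0.
\]
Set $\bc=\lambda\bff$, where
\[
 \frac1\lambda=\Gamma_*H_*\Bigl(\frac1{|f_1|}+\frac1{f_2}\Bigr)-(\mu-F_1).
\]
As $\mu\downarrow\mu_0$, the number $\lambda$ is positive and tends to zero.
We have $\sigma_i=\lambda(F_i-\mu)$ and
\begin{equation}\label{eq:N}
 \bN(H,y)=\lambda y\,\bx^*
 +(H-\lambda H_*y)\Bigl(\frac{\be_1}{|a_1|}+\frac{\be_n}{a_n}\Bigr).
\end{equation}
With $\nu=2$, this gives $V_k=2\lambda\Gamma_*(\lambda H_*y_k-H_k)$. Our
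choice of $\lambda$ is exactly condition~\eqref{eq:tuning}.

The game has the columns $\ba,\,-\ba,\,\ba+\bc$, followed by the $\bd_j$. Its
value is $0$, and $\nex=P$. Its rows are distinct, and so are its columns.
Every action is a best response at some equilibrium, so none is strictly
dominated. Until Step~5 we forbid Player~2 to play the columns $\bd_j$. A push
is a play of $\ba+\bc$, and it occurs exactly when $z+2w^+<0$. As long as
pushes occur only with $w\le0$, FP is a process of the kind studied in
Section~\ref{subsec:bounce}.

\smallskip\noindent\textbf{Step 3 (a reference cycle).}
Consider the continuous cycle that plays Actions $1,\dots,n$ for durations
$x_1^*,\dots,x_n^*$, and then plays them in reverse order. Let $W(\xi)$ and
$Z(\xi)$ be the integrals of $a_i$ and $c_i$ over the first $\xi\le1$ units
of time. Both vanish at $0$ and $1$. With $z_*=|c_1|x_1^*$, the cycle is
\[
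 (w,z)=(W(\xi),\,z_*+Z(\xi))\ \text{ upward},\qquad
 (w,z)=(-W(\xi),\,z_*-Z(\xi))\ \text{ downward}.
\]
The function $W$ is convex, and $-W(\xi)\ge\kappa\min(\xi,1-\xi)$ with
$\kappa$ independent of $\mu$. Also
$|Z(\xi)|\le\lambda\|\bff\|_\infty\min(\xi,1-\xi)$. Fix $\mu>\mu_0$ so close
to $\mu_0$ that $\lambda\|\bff\|_\infty\le2\kappa$. Then $z+2w^+\ge z_*$ on
the downward sweep.

On the upward sweep, $z$ falls linearly to $0$ at the corner $\xi=F_1$.
Since $c_i$ is a concave function of $a_i$ and $c_2>0$, the variable $z$ then
rises, and afterwards is nonincreasing until it ends at $z_*$. Thus
$z+2w^+$ is positive on the whole cycle except at the corner. At the corner,
$w<0$.

\smallskip\noindent\textbf{Step 4 (play stays regular).}
Give prior weight $1$ to each $\bd_j$ and a large weight $y_0$ to $\ba+\bc$.
Choose positive weights on $\pm\ba$ so that $s$ exceeds the first threshold
by $1$. Let $\bX(0)=M\bx^*+\bX'$, where $\bX'$ is chosen so that $z=1$,
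$w<0$ and $H=\lambda H_*y_0$. This is possible because $\ba$ and $\bc$ are
independent and the required value of $|w|$ is
$\lambda y_0|a_1|x_1^*+O(1)>0$. In particular, $\hat\bx(0)\notin P$. The
weight $M$ does not affect the restricted process, and we choose it in
Step~5. Regard time $0$ as corner $0$. For all priors in a small neighborhood
of this one, $z_0>0$ and $\|\bb\|+|\zeta_0|+|V_0|\le C$, with $C$ independent
of $y_0$.

Suppose that play is regular up to the end of bounce $k$, that $w<0$ at that
time, and that
\begin{equation}\label{eq:boot}
 1+|V_k|+\zeta_k^-\le\delta H_k
\end{equation}
for a small constant $\delta$. Put $R=\lambda y_k$, so that
$H_k=(H_*+O(\delta))R$. By~\eqref{eq:N} and Lemma~\ref{lem:free}, the point
$(w,\,z-\zeta_k^+)/R$ follows the reference cycle within $O(\delta)$ until
the next push or corner. In particular, the motion is full. No push occurs in
the rest of the current block of Action~2, where $z\ge0$. By Step~3, none
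occurs later until play is within $O(\delta R)$ steps of the next corner.
There $w<0$, so the pushes are exactly the steps with $z<0$. The corner is
reached with $z^-=O(\delta R)$. Hence the pushes end within $O(\delta R)$
further steps, inside the block of Action~2 and still with $w<0$. If $\delta$
is small enough, play is thus regular up to the end of bounce $k+1$.

At the ends of bounces, $H$ is the cumulative gap of the restricted process,
which is nondecreasing by~\eqref{eq:gain}. Each cycle crosses the last
threshold in both directions at the same value of $y$. By~\eqref{eq:gain},
these two crossings add at least $a_n-a_{n-1}\ge1$ to the gap. Hence
$H_{k+1}\ge H_0+k+1$. Lemmas~\ref{lem:recurrence} and~\ref{lem:ball} give
$|V_{k+1}|+\zeta_{k+1}^-\le C\sqrt{k+2}$, with $C$ independent of $y_0$ and
$k$. If $y_0$ is large enough, \eqref{eq:boot} therefore holds for $k=0$ and
passes from each $k$ to $k+1$. So play is regular forever.

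\smallskip\noindent\textbf{Step 5 (convergence).}
From now on, constants may depend on $y_0$. By Lemmas~\ref{lem:recurrence}
and~\ref{lem:ball}, the quantities $H_k$, $y_k$ and
$\sum_{j<k}V_j=\zeta_k-\zeta_0+O(k)$ are all $O(k+1)$. In particular,
$O(k+1)$ pushes occur up to the end of bounce $k$. Sum~\eqref{eq:counts} over
the first $k$ cycles and use~\eqref{eq:N}. This shows that the action counts
up to corner $k$ lie within $O(k+1)$ of the line $\RR\bx^*$. Cycle $k$ has
length of order $H_k$, which is of order $k+1$. Therefore
\[
 \bX(t)-\bX(0)=t\,\bx^*+O(\sqrt t),
\]
uniformly over our neighborhood of priors and independently of $M$. For large
$M$, we get $\bX(0)>\mathbf0$ and $\bd_j^\top\bX(t)>0$ for all $j$ and $t$.
The columns $\bd_j$ are then never best responses, so the restricted process
is FP in the whole game.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Necessity of the Assumptions}
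Unlike Moon's theorem, Theorems~\ref{thm:gini} and~\ref{thm:global} cannot
hold for all priors and all tie-breaking rules at once. In the
game~\eqref{eq:game}, take positive integers $h$ and $\ell$ with
$1/3<h/(h+\ell)<1-\epsilon$. Start with this value of $h$, with $s=-h$ and
$w=-\ell$, and with $z$ and $z'$ large. The action pairs
\[
 (2,1)^{2h}\,(3,1)^{\ell}\,(3,2)^{\ell}\,(2,2)^{2h}\,(1,2)^{\ell}\,(1,1)^{\ell},
\]
where exponents denote repetition, can be repeated forever as best responses.
Every switch occurs at a tie, so $E$ is constant, and
$\hat x_2\to h/(h+\ell)$. Suitable priors and tie-breaking rules thus select
any rational point in the relative interior of $\nex$.

The requirement in Theorem~\ref{thm:local} that the $a_i$ be distinct cannot
simply be dropped either. For $n=3$, two entries of $\ba$ coincide exactly
when the segment is parallel to a side of the simplex, and we obtain the
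following dichotomy.

\begin{corollary}\label{cor:three}
Let $P\subset S_3$ be a fully mixed segment of positive length, and consider
lowest-index FP in zero-sum games with $\nex=P$.
\begin{enumerate}
\item[(i)] If $P$ is parallel to a side of $S_3$, then $\hat\bx(t)$ does not
converge in any such game from any prior.
\item[(ii)] Otherwise, the Gini point is an endpoint of $P$ and is the only
possible limit. If $\ba$ can be taken to be an integer vector, this limit is
attained in some such game from an open set of priors.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app}. Part~(i) covers the $3\times4$ game in
Section~7.1 of \citet{moon}, whose NE set lies on the line $x_3=1/9$. It does
not settle the behavior of that game under the random tie-breaking used in
Moon's simulations.

\subsection{Limits of the Constructions}
Theorem~\ref{thm:gini} applies to every game that satisfies
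Assumptions~\ref{as:dim} and~\ref{as:mixed}, but it does not assert
convergence. Our convergence proofs use the exact relation~\eqref{eq:tuning},
and they use the integrality of $\ba$ in Lemma~\ref{lem:free}. We do not know
whether convergence survives a small rescaling of $\bc$. We have also not
treated Gini points on faces of lower dimension, where bounces against
several facets interact. For $n\ge4$, we prove convergence only from an open
set of priors.

\section{Conclusion}
Among fully mixed NE sets, positive measure rules out pointwise convergence
of FP from outside the set, while codimension one does not. In codimension
one, under lowest-index or uniformly random tie-breaking, a limit must
maximize the Gini mean difference, and under the lowest-index rule there are
games in which this maximizer is reached from every prior. It remains open
whether the NE set restricts the possible limits in a similar way in higher
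codimension.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:unbounded}]
Suppose that $E$ is bounded. By~\eqref{eq:bounds}, $w$ is bounded, and from
some time on only level columns are played and $\bb$ is constant. Let
$\theta$ be the largest minimizer of $\psi(s)=\max_i(sa_i+b_i)$. Call
Action~$i$ \emph{positive} if $a_i>0$, and let $a_+$ be the least positive
entry of $\ba$. A positive action can be a best response only if
$s\ge\theta$, and any other action only if $s\le\theta$. Both kinds are
played infinitely often, by Robinson's theorem and
Assumption~\ref{as:mixed}.

Let $[t',t'')$ be a late maximal run of positive actions, so that
$s(t')\ge\theta\ge s(t'')$. At time $t'$, the action played at $t'-1$ has
cumulative payoff at most $\psi(\theta)$, while the maximum is at least
$\psi(\theta)+a_+(s(t')-\theta)$. At time $t''$, the action played at $t''-1$
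has cumulative payoff at most $\psi(\theta)-a_+(\theta-s(t''))$, while the
maximum is at least $\psi(\theta)$. By~\eqref{eq:gain}, these two steps raise
$E$ by at least $a_+(s(t')-s(t''))$. The runs have bounded length because $w$
is bounded, so $s(t')-s(t'')$ takes finitely many values. Hence
$s(t')=s(t'')=\theta$ for all sufficiently late runs.

Under the lowest-index rule this is impossible, since different actions would
be selected at the same payoff vector.

Now let ties be broken at random. In the last step of a late run, $s$ does
not increase. So $w(t''-1)\ge0$, and $w(t'')>0$. Thus there are infinitely
many times at which $w>0$ and Player~1 has both positive and nonpositive best
responses. At each such time, a positive action is selected with conditional
probability at least $1/n$. By L\'evy's conditional Borel--Cantelli lemma,
this selection occurs infinitely often, almost surely on the event that $E$
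is bounded. On each late occasion, $s$ moves from $\theta$ to
$\theta+\min_j\beta_j$, and $E$ increases by at least $a_+|\min_j\beta_j|$.
The event that $E$ is bounded therefore has probability zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $(\xi',p')$ be an independent copy of $(\xi,p)$. Then
\[
 \EE[(2\xi-1)a_p]=\EE[a_p\sign(\xi-\xi')]
 =\tfrac12\EE[(a_p-a_{p'})\sign(\xi-\xi')]\le\tfrac12G(\bx).
\]
Equality holds if $a_p$ is a nondecreasing function of $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
If the sequence has a last index $k$, put $\zeta_{k+1}=\zeta_k+V_k$ in order
to define $U_k$ below. Let
\[
 U(r,r')=\max(|r-r'|,\,-r-r'),\qquad U_k=U(\zeta_k,\zeta_{k+1}).
\]
We have $U(r',\,2(r')^+-r)=U(r,r')$. Indeed, both sides equal $|r-r'|$ if
$r'\ge0$, and both equal $|r|+|r'|$ if $r'<0$. Conditions (i) and~(ii) give
\begin{equation}\label{eq:ps}
 \zeta_{k+1}+\zeta_{k-1}=2\zeta_k^++O(1).
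\end{equation}
Since $U$ is Lipschitz, $U_k=U_{k-1}+O(1)$. Also $\zeta_k^-\le U_k$ and
$|V_k|\le U_k+O(1)$.

Call $k$ a \emph{contact} if $\zeta_k<0$. If $j>k$ and $(k,j]$ contains no
contact, then (i) and~(iii) give
\[
 0\le\zeta_j\le\zeta_k+(j-k)(V_k+C)-\kappa(j-k)^2.
\]
When $k$ is a contact or $k=0$, it follows that
\begin{equation}\label{eq:flight}
 (j-k)+|V_j|=O(|V_k|+1),\qquad \zeta_j=O(V_k^2+1).
\end{equation}
In particular, $U_k=O(1)$ at the first contact. By~\eqref{eq:flight}, it
suffices to prove that $U_k^2=O(k+1)$ at all contacts.

Let $k$ and $l+1$ be successive contacts with $l>k$. By~(i),
$|\zeta_k|\le V_k+C$ and $|\zeta_{l+1}|\le-V_l+C$. By~(iii), the sum of these
bounds is $O(l-k)$. On the other hand, summing~(i) and using~(iii) gives
\[
 \zeta_{l+1}-\zeta_k=\tfrac12(l-k+1)(V_k+V_l)+O(l-k).
\]
Hence $V_k+V_l=O(1)$, and then $V_k=O(l-k)$. The sequence $\zeta$ changes
sign after $k$ and after $l$, so $U_k=V_k+O(1)$ and $U_l=-V_l+O(1)$.
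Therefore
\[
 U_{l+1}=U_k+O(1),\qquad U_k=O(l-k).
\]

Enumerate the contacts as $k_1<k_2<\cdots$. We have shown that $U$ changes by
$O(1)$ from each contact to the next. If $k_i,\dots,k_{i+3}$ are consecutive
integers, then~\eqref{eq:ps} forces all four values of $\zeta$ to be $O(1)$,
so $U_{k_i}=O(1)$. Otherwise, the last display applies to one of the three
gaps. In either case $U_{k_i}=O(k_{i+3}-k_i)$, and hence
\[
 U_{k_{i+3}}^2\le U_{k_i}^2+O(k_{i+3}-k_i).
\]
Summing along each residue class of $i$ modulo $3$ gives
$U_{k_i}^2=O(k_i+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
For~(i), let $a_i=a_j$ with $i\ne j$, and suppose that
$\hat\bx(t)\to\bx^*\in P$. Level columns do not change $u_i-u_j$. A deviation
that is played infinitely often has payoff zero at $\bx^*$ and positive
payoff at $\bx^\circ$. Since $\bx^\circ-\bx^*$ is a multiple of
$\be_i-\be_j$, all such deviations move $u_i-u_j$ in the same direction. So
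this difference is eventually always positive, always negative, or always
zero. In each case the lowest-index rule eventually stops selecting one of
Actions~$i$ and~$j$. This contradicts the fact that $\bx^*$ is fully mixed.

For~(ii), the derivative~\eqref{eq:grad} of $G$ along $P$ is nonzero at every
point of $P$, so the Gini point is an endpoint. The claims follow from
Theorems~\ref{thm:gini} and~\ref{thm:local}.
\end{proof}

\end{document}
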